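# Approximating robust and soft-capacitated facility location with short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract** Cai, Yang and Tang proved that the robust fault-tolerant facility location problem, with metric costs and a fixed bound $\alpha$ on the number of failures, has an $(\alpha+4)$-approximation algorithm. Their proof relies on laminar clustering and dependent randomized rounding. We prove the same theorem with one deterministic greedy pass over the LP solution and a counting argument. As in their paper, the ratio $2(\alpha+4)$ follows for the robust soft-capacitated problem. Independently, we give a direct $(2+\sqrt2)$-approximation for their metric 2-stage soft-capacitated problem with explicitly listed scenarios, for which they obtained $3.72$. In both soft-capacitated problems, the load of a facility is charged in the realized scenario.

**Keywords** Facility location · Approximation algorithm · Robust · LP rounding · 2-Stage · Soft-capacitated

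## 1 Introduction

In *The Uncapacitated Facility Location Problem* (UFL), one pays to open facilities and pays again to connect each client to an open one. Facilities must often be chosen before it is known which of them will fail or which clients will appear. Robust and stochastic models describe these two kinds of uncertainty.

*The Robust Fault-Tolerant Facility Location Problem* (RFTFL) lets an adversary close up to $\alpha$ facilities, where $\alpha$ is a constant and costs are metric. Chechik and Peleg (2010) introduced it and obtained the ratio $6.5$ for one failure and $1.5+7.5\alpha$ in general. Li et al. (2012) reached $5.236$ for one failure. Byrka et al. (2010a) obtained $\alpha+5+4/\alpha$ by LP rounding. Cai et al. (2014) sharpened that analysis to $\alpha+4$, the best ratio we know of, and deduced bounds for linear costs and soft capacities.

The proof of the ratio $\alpha+4$ scales the LP solution, splits facilities, and treats fully opened facilities as a separate case. For the remaining case it invokes the rounding scheme of Byrka et al. (2010b). That scheme builds a laminar family of clusters, maintains an invariant on the residual requirement of every client, and applies dependent randomized rounding along the family.

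Our main purpose is to prove the theorem without these tools. We scan the client-scenario pairs in order of fractional connection cost. Whenever a pair has no surviving open facility nearby, we open the cheapest facility in its neighborhood. The neighborhoods used may overlap, but no facility lies in more than $\alpha+1$ of them, and this bounds the opening cost. The guarantee is deterministic, and the only outside result needed is that linear programs can be solved in polynomial time.

The LP is that of Byrka et al. (2010a), and the radius of a neighborhood is the bound used by Cai et al. (2014). Filtering is due to Lin and Vitter (1992). Scanning by radius and opening the cheapest facility come from the UFL algorithm of Shmoys et al. (1997). Chechik and Peleg (2010, Sect. 2.1) also open a backup only when none lies within an enlarged radius, and analyze this rule through disjoint sets. Our contribution is to apply such a rule to client-scenario pairs and to replace disjointness by the overlap bound of Lemma 4.

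Cai et al. (2014) also give a $3.72$-approximation for *The 2-Stage Soft-Capacitated Facility Location Problem* (TSSCFL), through three reductions ending at the $1.86$-approximation of Ye and Zhang (2006) for dynamic facility location. We prove the ratio $2+\sqrt2<3.42$ directly, for metric costs and explicitly listed scenarios, with loads charged in the realized scenario. Their intermediate $1.86$ bounds are bypassed and are not reproved. Our argument adapts the soft-capacitated primal-dual algorithm of Jain and Vazirani (2001), with priority for the earlier stage in the manner of Ye and Zhang. It needs no greedy augmentation.

Section 2 defines the problems and Sect. 3 linearizes soft capacities. Section 4 treats the 2-stage problem. Section 5 proves the main result, Theorem 2, whose proof uses nothing from Sects. 3 and 4. Section 6 concludes.

## 2 Definition

Every problem has finite nonempty sets $\mathcal F$ of facilities and $\mathcal D$ of clients. Clients have unit demands and all costs are nonnegative. Of the connection costs we assume only the triangle inequality in the form

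$$c_{i'j}\le c_{ij}+c_{ij'}+c_{i'j'}\qquad(i,i'\in\mathcal F,\ j,j'\in\mathcal D).\tag{1}$$

We write $c(j,S)=\min_{i\in S}c_{ij}$, with $c(j,\emptyset)=\infty$.

In RFTFL, facility $i$ has opening cost $f_i$, and $\alpha$ is a fixed integer with $0\le\alpha<|\mathcal F|$. A *scenario* is any set $A\subseteq\mathcal F$ of at most $\alpha$ failed facilities. We seek $S\subseteq\mathcal F$ minimizing

$$\sum_{i\in S}f_i+\max_A\sum_{j\in\mathcal D}c(j,S\setminus A).$$

The second term equals the connection cost before any failure plus its worst-case increase.

In *The Robust Linear-Cost Facility Location Problem* (RLCFL) and *The Robust Soft-Capacitated Facility Location Problem* (RSCFL), we choose $S$ and, for each scenario $A$, an assignment of the clients to $S\setminus A$. A facility $i\in S$ serving $k$ clients is charged $b_i+a_ik$ in RLCFL. In RSCFL it is charged $f_i\max\{1,\lceil k/u_i\rceil\}$, where $u_i$ is a positive integer capacity. We minimize the maximum, over the scenarios, of the facility charges plus the connection costs.

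In TSSCFL, the input lists scenarios $A\subseteq\mathcal D$ with probabilities $p_A>0$ summing to $1$. Facility $i$ may be opened in the first stage at price $f_i^I$, or at price $f_i^A$ once $A$ is known. Each client of $A$ is then assigned to a facility opened in one of the two stages. An open facility with price $f$ and capacity $u$ that serves $k$ clients is charged $f\max\{1,\lceil k/u\rceil\}$. We minimize the expected total cost.

Thus an open facility is always paid for at least once, and its load is counted in the realized scenario. This convention is implicit in the reductions of Cai et al. (2014), which move the load-dependent charge into each scenario's connection cost. We do not consider models in which the number of copies is fixed before the scenario is known.

## 3 Reduction

For $k\ge0$ and $u>0$ we have

$$\max\{1,k/u\}\le\max\{1,\lceil k/u\rceil\}\le1+k/u.\tag{2}$$

This gives the following standard reduction (Mahdian et al. 2006; Cai et al. 2014).

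**Lemma 1** *A $\rho$-approximation algorithm for RFTFL under (1) gives a $\rho$-approximation algorithm for RLCFL and a $2\rho$-approximation algorithm for RSCFL.*

*Proof* RLCFL is exactly RFTFL with opening costs $b_i$ and connection costs $c_{ij}+a_i$. These satisfy (1), since its left side grows by $a_{i'}$ and its right side by $2a_i+a_{i'}$. For RSCFL, solve RLCFL with $b_i=f_i$ and $a_i=f_i/u_i$. By (2), this multiplies every facility charge by a factor between $1$ and $2$. $\square$

## 4 The 2-stage soft-capacitated facility location problem

We treat the first-stage version of a location, and its version in each scenario, as separate facilities. A facility $h$ has price $f_h$ and capacity $u_h$. Put $a_h=f_h/u_h$. Put $b_h=f_h$ if $h$ belongs to the first stage, and $b_h=p_Af_h$ if it belongs to scenario $A$.

A *pair* $d=(j,A)$ with $j\in A$ has weight $p_d=p_A$, and $c_{hd}$ is the distance from $h$ to $j$. The facilities *available* to $d$ are those of the first stage and those of $A$. For a solution with open set $H$ and assignment $\sigma$, let

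$$B=\sum_{h\in H}b_h,\qquad M=\sum_dp_da_{\sigma(d)},\qquad C=\sum_dp_dc_{\sigma(d)d}.$$

By (2), its expected cost lies between $C+\max\{B,M\}$ and $C+B+M$.

Set $t=1/\sqrt2$ and $\rho=2+\sqrt2$, so that $\rho=2+1/t=1/(1-t)$. Let $e_{hd}=c_{hd}+ta_h$ if $h$ is available to $d$, and $e_{hd}=\infty$ otherwise. Then $c_{hd}\le e_{hd}$ and $c_{hd}+a_h\le e_{hd}/t$. The algorithm has two steps.

- Raise a budget $v_d$ for every pair, starting from $0$ at unit speed. Call $h$ *tight* once equality holds in
$$\sum_dp_d\max\{0,v_d-e_{hd}\}\le(1-t)b_h.\tag{3}$$
Stop raising $v_d$ as soon as $v_d\ge e_{hd}$ for some tight $h$, and call one such $h$ the *witness* of $d$. When all budgets have stopped, say that $d$ *pays* $h$ if $v_d>e_{hd}$.
- Scan the tight facilities, taking those of the first stage first. Open each one unless some pair pays both it and a facility already opened.

The first step has at most one event per pair and one per facility. If $h$ is tight at time $s$, then $v_d$ stops by time $\max\{s,e_{hd}\}$, so every pair paying $h$ has stopped by time $s$. This has two consequences. Inequality (3) holds at the end, and $v_{d'}\le v_d$ whenever $d'$ pays the witness of $d$.

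**Lemma 2** *Every solution costs at least $\sum_dp_dv_d$.*

*Proof* Summing (3) over the solution's open facilities gives $\sum_dp_d(v_d-e_{\sigma(d)d})\le(1-t)B$. Hence $\sum_dp_dv_d\le C+tM+(1-t)B\le C+\max\{B,M\}$. $\square$

**Lemma 3** *The pairs can be assigned to the facilities opened by the algorithm so that the solution costs at most $\rho\sum_dp_dv_d$.*

*Proof* Each pair $d$ pays at most one open facility $h$. Let $\pi_d=v_d-e_{hd}$ if it pays one, and $\pi_d=0$ otherwise. Open facilities are tight, so $B=\rho\sum_dp_d\pi_d$. It therefore suffices to find, for each $d$, an available open facility $g$ with

$$c_{gd}+a_g\le\rho(v_d-\pi_d).$$

If some open $g$ has $e_{gd}\le v_d$, take one minimizing $e_{gd}$. Then $e_{gd}=v_d-\pi_d$, and $c_{gd}+a_g\le e_{gd}/t\le\rho e_{gd}$.

Otherwise $\pi_d=0$ and the witness $h$ of $d$ is not open. So some pair $d'$ pays both $h$ and an open facility $g$ scanned before $h$. If $g$ belongs to the second stage, then so does $h$, and $g,d',h,d$ all belong to one scenario. Thus $g$ is available to $d$, whichever stage it belongs to. By (1),

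$$c_{gd}+a_g\le c_{hd}+c_{hd'}+(c_{gd'}+a_g)\le v_d+v_{d'}+v_{d'}/t\le\rho v_d.\qquad\square$$

Lemmas 2 and 3 give the following.

**Theorem 1** *TSSCFL with costs satisfying (1), explicitly listed scenarios, and loads charged in the realized scenario has a deterministic polynomial-time $(2+\sqrt2)$-approximation algorithm.*

## 5 The robust soft-capacitated facility location problem

We begin with RFTFL and its LP relaxation:

$$\begin{aligned}
\text{Minimize}\quad&\sum_if_iy_i+z\\
\text{s.t.}\quad&\sum_{i\notin A}x_{A,ij}=1&&\forall A\ \forall j;\\
&0\le x_{A,ij}\le y_i&&\forall A\ \forall j\ \forall i\notin A;\\
&\sum_j\sum_{i\notin A}c_{ij}x_{A,ij}\le z&&\forall A.
\end{aligned}$$

Every solution of RFTFL gives a feasible point of the same cost, and the program has polynomial size for fixed $\alpha$. Let $(x,y,z)$ be optimal, and fix $\theta\in(0,1)$, to be chosen below.

For a client-scenario pair $d=(j,A)$, define its fractional cost, *radius* and *neighborhood* by

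$$C_d=\sum_{i\notin A}c_{ij}x_{A,ij},\qquad r_d=\frac{C_d}{1-\theta},\qquad N_d=\{i\notin A:c_{ij}\le r_d\}.$$

At most $1-\theta$ of the weight $x_{A,ij}$ lies at distance greater than $r_d$, since otherwise $C_d>(1-\theta)r_d=C_d$. As $y_i\ge x_{A,ij}$, we get

$$\sum_{i\in N_d}y_i\ge\theta.\tag{4}$$

In particular, $N_d$ is nonempty. The algorithm is as follows.

- Start with $S=\emptyset$ and scan the pairs $d=(j,A)$ in nondecreasing order of $r_d$.
- If $c(j,S\setminus A)>3r_d$, call $d$ *selected* and add a cheapest facility $i_d$ of $N_d$ to $S$.

The facility $i_d$ was not already in $S$, because it lies outside $A$ and within distance $r_d$ of $j$. So different selected pairs open different facilities.

**Lemma 4** *Every facility lies in the neighborhoods of at most $\alpha+1$ selected pairs.*

*Proof* Fix a facility $i$, and let $d=(j,A)$ be the last selected pair with $i\in N_d$, if there is one. For any earlier selected pair $d'=(j',A')$ with $i\in N_{d'}$, inequality (1) gives

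$$c_{i_{d'}j}\le c_{ij}+c_{ij'}+c_{i_{d'}j'}\le r_d+2r_{d'}\le3r_d.$$

The facility $i_{d'}$ was open when $d$ was scanned, and yet $d$ was selected. Hence $i_{d'}\in A$. These facilities are distinct, so there are at most $|A|\le\alpha$ such pairs $d'$. $\square$

We now bound the opening cost. Using (4), the choice of $i_d$, and then Lemma 4,

$$\theta\sum_{i\in S}f_i=\sum_{d\text{ selected}}\theta f_{i_d}\le\sum_{d\text{ selected}}\ \sum_{i\in N_d}f_iy_i\le(\alpha+1)\sum_if_iy_i.$$

The connection cost is bounded by construction. Once $d=(j,A)$ has been scanned we have $c(j,S\setminus A)\le3r_d$, and $S$ only grows. So in every scenario $A$,

$$\sum_jc(j,S\setminus A)\le\frac3{1-\theta}\sum_jC_{(j,A)}\le\frac3{1-\theta}\,z.$$

The cost of $S$ is therefore at most

$$\frac{\alpha+1}{\theta}\sum_if_iy_i+\frac3{1-\theta}\,z.\tag{5}$$

For $\theta=(\alpha+1)/(\alpha+4)$, both coefficients equal $\alpha+4$. This proves the main theorem.

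**Theorem 2** *For every fixed $\alpha$, RFTFL with costs satisfying (1) and up to $\alpha$ failures has a deterministic polynomial-time $(\alpha+4)$-approximation algorithm.*

Lemma 1 now gives the other two robust results of Cai et al. (2014).

**Theorem 3** *For every fixed $\alpha$, with costs satisfying (1) and loads charged in the realized scenario, there are deterministic polynomial-time approximation algorithms of ratio $\alpha+4$ for RLCFL and $2(\alpha+4)$ for RSCFL.*

## 6 Concluding remark

The proof of Theorem 2 rests on one observation: a pair can be selected in spite of nearby open facilities only if its scenario closes all of them. The argument also retains the finer guarantees of the earlier proof. Taking $\theta=(\alpha+1)/\gamma$ in (5) gives the factors $\bigl(\gamma,\,3\gamma/(\gamma-\alpha-1)\bigr)$ of Cai et al. for every $\gamma>\alpha+1$. Since the distance bound holds for each client separately, arbitrary demands in RFTFL only require weighting the sums over $j$. The integrality gap of the LP approaches at least $\alpha+1$ (Byrka et al. 2010a), so an analysis against this relaxation cannot lower the ratio by more than an additive $3$.

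## References

- Byrka J, Ghodsi M, Srinivasan A (2010a) LP-rounding algorithms for facility-location problems. arXiv:1007.3611
- Byrka J, Srinivasan A, Swamy C (2010b) Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. In: IPCO, pp 244–257
- Cai S, Yang W, Tang Y (2014) Approximating soft-capacitated facility location problem with uncertainty. J Comb Optim (published online 2012). Results are quoted from the journal version; the preprint arXiv:1207.0271 states different soft-capacitated bounds
- Chechik S, Peleg D (2010) Robust fault tolerant uncapacitated facility location. In: STACS, pp 191–202
- Jain K, Vazirani V (2001) Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J ACM 48:274–296
- Li Y, Xu D, Du D, Xiu N (2012) Improved approximation algorithms for the robust fault-tolerant facility location problem. Inf Process Lett 112:361–364
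- Lin JH, Vitter JS (1992) ε-approximations with minimum packing constraint violation. In: STOC, pp 771–782
- Mahdian M, Ye Y, Zhang J (2006) Approximation algorithms for metric facility location problems. SIAM J Comput 36(2):411–432
- Shmoys DB, Tardos É, Aardal K (1997) Approximation algorithms for facility location problems. In: STOC, pp 265–274
- Ye Y, Zhang J (2006) An approximation algorithm for the dynamic facility location problem. Comb Optim Commun Netw 18:623–637
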